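\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Assumption}[Theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\Ac{\mathcal{A}}
\def\Cc{\mathcal{C}}
\def\Fc{\mathcal{F}}
\def\Gc{\mathcal{G}}
\def\Rc{\mathcal{R}}
\def\Tc{\mathcal{T}}
\def\Uc{\mathcal{U}}
\def\Xc{\mathcal{X}}
\def\eps{\varepsilon}

\title{Utility maximization with current utility on the wealth:\\
an exact criterion for the regularity of the value function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
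\maketitle

\begin{abstract}
We study a finite horizon investment-consumption problem in which the current utility depends on consumption and on wealth. The Sharpe ratio $\theta$ is deterministic and square integrable, and it may vanish. The utilities are continuous up to zero, concave and nondecreasing, with power growth of order less than one. We prove that the value function at time $t$ is $C^2$ below its satiation level for all such utilities if and only if $\int_t^T(\int_t^s\theta^2)^{-1/2}ds<\infty$. We also find the exact criterion for each H\"older class of the gradient of the conjugate utility. If the integral converges locally uniformly in $t$ and there is no satiation, the value function is the unique solution of the Hamilton-Jacobi-Bellman equation in a class of smooth concave functions. It is then a classical solution when the data are continuous in time, and the optimal control is unique and in feedback form. For arbitrary $\theta$, Merton's portfolio formula holds below satiation at almost every time at which $\theta\neq0$. We apply the results to random horizons.
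\end{abstract}

\tableofcontents

\section{Introduction}

The subject of this paper is the regularity of the value function $V$ of a consumption-investment problem whose current utility $U_1(t,c,x)$ depends on the wealth $x$. Regularity matters because the optimal portfolio is expressed through $V_x/V_{xx}$. It does not follow from general theory, since the Hamilton-Jacobi-Bellman (HJB) equation is fully nonlinear and degenerate.

Without current utility on the wealth, the Legendre transform makes the HJB equation linear. Bian, Miao and Zheng \cite{BMZ} used this to treat nonsmooth terminal utilities; see also \cite{BZ}. With current utility on the wealth, the dual equation is semilinear. This case was solved by Federico, Gassiat and Gozzi \cite{FGG}, the work closest to ours. They prove that $V$ is a classical solution, unique in a suitable class, and construct an optimal feedback. Their market coefficients are H\"older continuous and strictly positive. Their $U_1$ is at least $C^2$, and it is either independent of $c$ or satisfies the Inada conditions. Later, Tian and Zhu \cite{TZ} treated smooth utilities under a borrowing constraint on an infinite horizon. Huang, Ignat, Pirvu and Vafadar \cite{HIPV} solved a semilinear dual equation produced by a switch between two power utilities. Both papers have constant coefficients. In \cite{BMZ,FGG,HIPV,TZ} the Sharpe ratio $\theta$ is bounded away from zero, which makes the dual equation nondegenerate.

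We determine exactly how much nondegeneracy is needed. Let $\theta\in L^2(0,T)$ be deterministic, and let the utilities be concave and nondecreasing, with the continuity and growth required in Assumption \ref{ass:U}. Our main result, Theorem \ref{th:main}, says that $V(t,\cdot)$ is $C^2$ below its satiation level for all such utilities if and only if
\begin{equation}\label{intro}
\int_t^T\Big(\int_t^s\theta(r)^2dr\Big)^{-1/2}ds<\infty .
\end{equation}
In that case $V_{xx}(t,\cdot)<0$ there as well. If one considers only those $U_1$ whose conjugate in $c$ has a locally $\beta$-H\"older gradient, the exact criterion has the exponent $(\beta-1)/2$ in place of $-1/2$. For $\beta=1$ it only asks that the inner integral be positive for all $s>t$.

Under a locally uniform version of the criterion, and in the absence of satiation, we characterize $V$ by the HJB equation and obtain the optimal feedback. This extends the $C^{1,2}$ regularity, uniqueness and feedback results of \cite{FGG} in two ways (Corollary \ref{cor}). In their market, the differentiability and Inada conditions on the utility can be dropped. For their utilities, a continuous $\theta$ may vanish and change sign, as long as it is not identically zero on an interval.

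Since the Schauder theory and the strong maximum principle used in \cite{FGG} are not available, we proceed as follows.

\emph{Step 1}: We derive an integral equation for the Legendre transform $W$ of $V$ directly from the primal problem (Proposition \ref{prop:dual}).

\emph{Step 2}: For fixed $t$, we average the second derivative of $W(s,\cdot)$, which is only a measure, against a Gaussian kernel of variance $\int_t^s\theta^2$. Convexity yields differential inequalities for these averages (Lemma \ref{lem:ineq}).

\emph{Step 3}: Letting $s\downarrow t$, we find that $W_{yy}(t,\cdot)$ is continuous and positive (Theorem \ref{th:W}). No regularity at later times is used, which is why we obtain a criterion at a single time.

\emph{Step 4}: We return to $V$ and show by examples that the criterion is necessary (Theorem \ref{th:main} and Proposition \ref{prop:wealth}).

\emph{Step 5}: We prove the uniqueness and verification results (Theorems \ref{th:HJB} and \ref{th:ver}). For arbitrary $\theta\in L^2$ we prove Merton's formula below satiation at almost every time with $\theta\neq0$ (Theorem \ref{th:merton}).

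The passage through the semilinear dual equation and the scheme of the verification argument come from \cite{FGG}. Condition \eqref{intro} has relatives in the linear theory: the integral test for Brownian motion and a moving boundary \cite{U}, and the parabolic Kato condition on a drift \cite{Z}. We do not use those results.

Section \ref{sec:model} describes the model. Section \ref{sec:dual} contains Step 1, Section \ref{sec:reg} Steps 2 and 3, and Section \ref{sec:back} Steps 4 and 5. Section \ref{sec:app} gives two applications.

\section{Model and assumptions}\label{sec:model}

Let $B$ be the canonical Brownian motion on the Wiener space, with augmented filtration $(\Fc_t)$, and fix $T>0$. The riskless rate is zero and the risky asset follows $dS_t=S_t(b(t)dt+\sigma(t)dB_t)$.

\begin{Assumption}\label{ass:m}
The functions $b,\sigma$ are deterministic and Borel, $\sigma$ does not vanish, and both $\sigma$ and $\theta:=b/\sigma$ belong to $L^2(0,T)$.
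\end{Assumption}

We denote by $c$ the consumption rate and by $\pi/\sigma$ the amount held in the risky asset. Starting from $x\ge0$ at time $t$, the wealth satisfies
\[
dX_s=\pi_s(\theta(s)ds+dB_s)-c_sds,\qquad X_t=x .
\]
The set $\Ac(t,x)$ of admissible controls consists of the predictable pairs $(c,\pi)$ with $c\ge0$, $\int_t^T(c_s+\pi_s^2)ds<\infty$ and $X\ge0$. The value function is
\[
V(t,x):=\sup_{(c,\pi)\in\Ac(t,x)}J(t,x;c,\pi),\qquad
J(t,x;c,\pi):=\E\Big[\int_t^TU_1(s,c_s,X_s)ds+U_2(X_T)\Big].
\]
We write $\R_+=[0,\infty)$ and $D_T=[0,T)\times(0,\infty)$.

\begin{Assumption}\label{ass:U}
The function $U_1:[0,T)\times\R_+^2\to\R$ is Borel. The functions $U_1(t,\cdot,\cdot)$ and $U_2:\R_+\to\R$ are continuous, concave, nondecreasing in each variable, and zero at the origin. For some $K>0$ and $p\in(0,1)$,
\[
U_1(t,c,x)+U_2(x)\le K(1+c^p+x^p).
\]
\end{Assumption}

Both assumptions are in force throughout. Put $q=p/(1-p)$ and
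\[
H(t,y,x):=\sup_{c\ge0}\{U_1(t,c,x)-cy\},\qquad y>0,\ x\ge0 .
\]
This function is Borel in $t$ and continuous in $(y,x)$. It is convex and nonincreasing in $y$, concave and nondecreasing in $x$, and
\begin{equation}\label{Hgrowth}
0\le H(t,y,x)\le C(1+y^{-q}+x^p).
\end{equation}
Hence $H(t,\cdot,\cdot)$ is Lipschitz on compact subsets of $(0,\infty)^2$, uniformly in $t$.

Let $\Uc_0$ be the class of all pairs $(U_1,U_2)$ satisfying Assumption \ref{ass:U}. For $\beta\in(0,1]$, let $\Uc_\beta$ be the subclass for which $H(t,\cdot,\cdot)$ is $C^1$, with a gradient that is $\beta$-H\"older on compact subsets of $(0,\infty)^2$, uniformly for $t$ in compact subsets of $[0,T)$. Define
\[
\rho(t,s):=\Big(\int_t^s\theta(r)^2dr\Big)^{1/2},\qquad
I_\beta(t,s):=\int_t^s\rho(t,r)^{\beta-1}dr,\qquad\beta\in[0,1].
\]
The last integrand is taken to be $+\infty$ where $\rho(t,r)=0$, \emph{also when $\beta=1$}. The locally uniform version of the condition $I_\beta(t,T)<\infty$ is
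\begin{equation}\label{unif}
\lim_{\eta\downarrow0}\ \sup_{t\le T'}I_\beta(t,t+\eta)=0\qquad\text{for every }T'<T .
\end{equation}
Finally, the \emph{satiation level} is $\bar x(t):=\inf\{x\ge0:V(t,x)=\sup V(t,\cdot)\}\in[0,\infty]$.

\begin{Remark}\label{rem}
\textbf{(i)} We have $\bar x(t)=\infty$ if $V(t,\cdot)$ is unbounded. The same holds if $U_2$ is strictly increasing, as one sees by adding cash to the optimal strategy of Proposition \ref{prop:ex}.

\textbf{(ii)} Consider utilities satisfying \cite[Assumption 2.2]{FGG}, taken continuous up to the boundary. By \cite[Proposition 4.1(6)]{FGG}, $H$ and its derivatives in $(y,x)$ up to order two are continuous on $[0,T)\times(0,\infty)^2$. So these utilities belong to $\Uc_1$. Item (iv) of that assumption makes $V(t,\cdot)$ unbounded for $t<T$.

\textbf{(iii)} As in \cite{FGG}, utilities that are unbounded below are not covered. We do not study the derivatives of order higher than two, which \cite{FGG} obtains under its stronger hypotheses.
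\end{Remark}

\section{The primal problem and the dual equation}\label{sec:dual}

Let $\xi_{t,s}=\exp(-\int_t^s\theta\,dB-\frac12\rho(t,s)^2)$. When the initial time $t$ is understood, we write $\xi_s$ and set $d\Q=\xi_Td\P$. For $(c,\pi)\in\Ac(t,x)$ the process $\xi X+\int_t^\cdot\xi_rc_rdr$ is a nonnegative local martingale. This and H\"older's inequality give, for stopping times $\tau\in[t,T]$ and $p'\in(0,1)$,
\begin{equation}\label{budget}
\E\Big[\xi_\tau X_\tau+\int_t^\tau\xi_rc_rdr\Big]\le x,\qquad
\E\Big[X_\tau^{p'}+\int_t^Tc_r^{p'}dr\Big]\le C_{p'}x^{p'} .
\end{equation}
The next two results are of a standard kind; for existence in semimartingale markets see \cite{BP}. We include the proofs because our hypotheses are weak.

\begin{Lemma}\label{lem:dpp}
The function $V(t,\cdot)$ is concave and nondecreasing, $0\le V\le C(1+x^p)$, and $\sup_tV(t,x)\to0$ as $x\downarrow0$. For $t\le s\le T$,
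\begin{equation}\label{dpp}
V(t,x)=\sup_{\Ac(t,x)}\E\Big[\int_t^sU_1(r,c_r,X_r)dr+V(s,X_s)\Big].
\end{equation}
An optimal control attains this supremum, and given $\Fc_s$ its continuation is almost surely optimal for $(s,X_s)$.
\end{Lemma}

\begin{proof}
Concavity and monotonicity follow from the linearity of the state equation, and the growth bound from \eqref{budget}. We have $U_1(r,c,x)\le U_1(r,\eps,\eps)+C_\eps(c^p+x^p)$, and similarly for $U_2$. Hence
\[
V(t,x)\le\int_0^TU_1(r,\eps,\eps)dr+U_2(\eps)+C'_\eps x^p,
\]
which gives the limit at $0$. By concavity, the functions $V(t,\cdot)$ are uniformly equicontinuous.

Freezing the Brownian path up to time $s$ turns an admissible control, for almost every path, into an element of $\Ac(s,X_s)$ that depends only on the later increments. This proves ``$\le$'' in \eqref{dpp}. It also shows that such controls suffice to compute $V(s,\cdot)$. Conversely, on $\{j\eps\le X_s<(j+1)\eps\}$ continue with an $\eps$-optimal control of this kind for $(s,j\eps)$, and keep the remainder in cash. The loss is at most $\eps+V(s,\eps)$, which proves ``$\ge$''. Finally, the conditional reward after $s$ is at most $V(s,X_s)$, and for an optimal control \eqref{dpp} forces equality.
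\end{proof}

\begin{Proposition}\label{prop:ex}
An optimal control exists for every $(t,x)$.
\end{Proposition}

\begin{proof}
A maximizing sequence $(c^n,X^n)$ is bounded in $L^1(\Q\otimes ds)\times L^1(\Q\otimes(ds+\delta_T))$. By Koml\'os' theorem we may pass to convex combinations that converge almost everywhere to some $(c,\tilde X)$. They are still maximizing, by concavity. By \eqref{budget} with $p'>p$, the utilities are uniformly integrable, so the reward of $(c,\tilde X)$ is $V(t,x)$.

On a set of times of full measure containing $T$, Fatou's lemma gives $\tilde X_s\ge\E^\Q[\tilde X_{s'}+\int_s^{s'}c\,|\,\Fc_s]$ for $s<s'$. Thus $\tilde X+\int_t^\cdot c$ is a $\Q$-supermartingale on this set. Its right-continuous regularization $Z$ satisfies $Z_t\le x$, and agrees with it almost surely at $T$ and at almost every time. Let $N$, with $N_t=0$, be the local martingale in the Doob-Meyer decomposition of $Z$, and write $dN=\pi(\theta ds+dB)$. Then $X:=x+N-\int_t^\cdot c\ge Z-\int_t^\cdot c\ge0$. So $(c,\pi)$ is admissible, and it is optimal because the utilities are nondecreasing.
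\end{proof}

We now define the dual value function and three related quantities:
\begin{align*}
W(t,y)&:=\sup_{x\ge0}\{V(t,x)-xy\},&\Xc(t,y)&:=-W_y(t,y^+),\\
h(t,y)&:=H(t,y,\Xc(t,y)),&\Rc(t,s,y)&:=W(t,y)-\E\,W(s,y\xi_{t,s}).
\end{align*}
The function $W(t,\cdot)$ is convex, nonnegative and nonincreasing, and $\Xc(t,y)$ is the smallest maximizer in its definition. Lemma \ref{lem:dpp} and the bound $y\Xc(t,y)\le2W(t,y/2)$ give
\begin{equation}\label{Wgrowth}
W+y\Xc+h\le C(1+y^{-q}),\qquad\lim_{y\to\infty}\sup_tW(t,y)=0 .
\end{equation}

\begin{Proposition}\label{prop:dual}
\begin{enumerate}
\item We have $0\le\Rc(t,s,y)\le C(1+y^{-q})(s-t)$. Moreover $W$ is continuous on $[0,T]\times(0,\infty)$ and $V$ is continuous on $[0,T]\times\R_+$.
\item There is a set $\Tc\subset[0,T)$ of full measure such that, if $t\in\Tc$ and $W(t,\cdot)$ is differentiable at $y$, then
\[
\Rc(t,s,y)=(s-t)h(t,y)+o(s-t)\qquad\text{as }s\downarrow t .
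\]
If in addition $X$ is an optimal wealth for $(t,\Xc(t,y))$, then $\E\Lambda_s=o(s-t)$, where
\[
\Lambda_s:=W(s,y\xi_s)+y\xi_sX_s-V(s,X_s)\ge0 .
\]
\item If $\rho(t,s)>0$ for all $s>t$, then
\begin{equation}\label{mild}
W(t,y)=\E\,W(s,y\xi_{t,s})+\int_t^s\E\,h(r,y\xi_{t,r})\,dr,\qquad s\in[t,T],\ y>0 .
\end{equation}
\end{enumerate}
\end{Proposition}

\begin{proof}
\textbf{1.} Put $x=\Xc(t,y)$. By \eqref{budget}, every control in $\Ac(t,x)$ satisfies
\begin{equation}\label{up}
\E\Big[\int_t^sU_1dr+V(s,X_s)\Big]-xy\le\E\int_t^sH(r,y\xi_r,X_r)dr+\E W(s,y\xi_s)-\E\Lambda_s .
\end{equation}
The supremum of the left side is $W(t,y)$. So the upper bound on $\Rc$ follows from \eqref{Hgrowth}, \eqref{budget} and \eqref{Wgrowth}.

For a constant $c\ge0$ let $X^c_r=\E^\Q[\Xc(s,y\xi_s)|\Fc_r]+c(s-r)$. By martingale representation this is an admissible wealth on $[t,s]$ with consumption $c$, and $X^c_t$ is deterministic. From $W(t,y)\ge V(t,X^c_t)-yX^c_t$ and \eqref{dpp} we get
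\begin{equation}\label{low}
\Rc(t,s,y)\ge\E\int_t^s\big(U_1(r,c,X^c_r)-cy\big)dr .
\end{equation}
The choice $c=0$ gives $\Rc\ge0$.

With \eqref{Wgrowth}, these bounds give $|W(t,y)-W(s,y)|\le C(1+y^{-q})(s-t+\rho(t,s))$, so $W$ is continuous. If $t_n\to t$, any locally uniform limit of the equicontinuous functions $V(t_n,\cdot)$ is concave and nondecreasing, with conjugate $W(t,\cdot)$. It therefore equals $V(t,\cdot)$, and $V$ is continuous.

\textbf{2.} Let $\Tc$ be the set of common Lebesgue points of the functions $U_1(\cdot,c,x')$ and $H(\cdot,y',x')$ with rational $c,x'\ge0$ and $y'>0$. Convexity gives $|yH_y(r,y,x)|\le2H(r,y/2,x)$, and hence
\[
|H(r,y\xi_r,X_r)-\xi_rH(r,y,X_r)|\le C_y(1+\xi_r^{-q}+X_r^p)(|\log\xi_r|+|\xi_r-1|).
\]
By H\"older's inequality and \eqref{budget}, the expectation of the right side tends to $0$ as $r\downarrow t$, uniformly over $\Ac(t,x)$. By Jensen's inequality, $\E[\xi_rH(r,y,X_r)]\le H(r,y,x)$. Now bound $H(r,y,x)$ by $H(r,y',x')$ with rational $y'\le y$ and $x'\ge x$, and let $(y',x')\to(y,x)$. This yields
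\begin{equation}\label{up2}
\sup_{\Ac(t,x)}\E\int_t^sH(r,y\xi_r,X_r)dr\le(s-t)h(t,y)+o(s-t).
\end{equation}
By \eqref{up}, the same upper bound holds for $\Rc$.

Since $W$ is continuous, convex in $y$, and differentiable in $y$ at $(t,y)$, we have $\Xc(s,y\xi_s)\to x$ in probability as $s\downarrow t$. By \eqref{Wgrowth} the convergence holds in $L^1(\Q)$. So $X^c_r\to x$ in probability, uniformly in $r\in[t,s]$. Then \eqref{low} gives
\[
\liminf_{s\downarrow t}\Rc(t,s,y)/(s-t)\ge U_1(t,c,x')-cy
\]
for all rational $c\ge0$ and $x'\in[0,x)\cup\{0\}$. The supremum of the right side is $h(t,y)$, which proves the expansion. For an optimal control the left side of \eqref{up} equals $W(t,y)$. So the expansion and \eqref{up2} give $\E\Lambda_s=o(s-t)$.

\textbf{3.} Let $\Phi(s,y)=\E W(s,y\xi_{t,s})$. By independence of the increments, $\Phi(s,y)-\Phi(s',y)=\E\Rc(s,s',y\xi_{t,s})$ for $s<s'$. Thus $\Phi(\cdot,y)$ is Lipschitz. For $s>t$ the variable $y\xi_{t,s}$ has a density, so it is almost surely a point of differentiability of $W(s,\cdot)$. By dominated convergence, the right derivative of $\Phi(\cdot,y)$ at $s\in\Tc$, $s>t$, is $-\E h(s,y\xi_{t,s})$.
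\end{proof}

\section{Regularity of the dual value function}\label{sec:reg}

In this section we fix $t<T$ such that $V(t,\cdot)\not\equiv0$ and $\rho(t,s)>0$ for all $s>t$. We abbreviate $\rho=\rho(t,s)$, and we denote by $g_\rho$ the centered Gaussian density with standard deviation $\rho$. Note that $\rho\le\rho(0,T)$.

\subsection{Gaussian averages of the second derivative}

For $z\in\R$ put
\[
y_s(z)=e^{z+\rho(0,s)^2/2},\quad P_s(z)=\Xc(s,y_s(z)),\quad\mu_s=-P_s',\quad
\Gamma_s=\frac1{y_s}\,\partial_z\big[h(s,y_s(\cdot))\big],
\]
with derivatives in the sense of distributions. Then $\mu_s$ is a nonnegative measure, $P_s(+\infty)=0$, and
\begin{equation}\label{expgrowth}
P_s(z)+h(s,y_s(z))\le Ce^{C|z|}.
\end{equation}

By continuity there are $t<s_1<s_2<T$ with $W(s_2,\cdot)\not\equiv0$ and $\rho(s_1,s_2)>0$. Since $\Rc\ge0$, we get $W>0$ on $[t,s_1]\times(0,\infty)$. Moreover $\Xc(s,y)\ge(W(s,y)-W(s,y'))/(y'-y)$ for $y'>y$. Taking $y'$ large and using \eqref{Wgrowth}, we see that $P_s(z)$ stays in a compact subset of $(0,\infty)$ when $s\in[t,s_1]$ and $z$ is bounded. From now on $s\in(t,s_1]$. Constants may depend on the bounded range of $z$ under consideration, but not on $s$.

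We shall work with the smooth functions of $z$
\[
\bar P(s,\cdot)=g_\rho*P_s,\qquad Q(s,\cdot)=g_\rho*\mu_s=-\bar P_z(s,\cdot)>0,
\]
\begin{equation}\label{Sigma}
\Sigma(s,z)=\int\Big(1+\frac{(\zeta-z)^2}{\rho^2}\Big)g_\rho(\zeta-z)\,\mu_s(d\zeta)=2Q+\rho^2Q_{zz}.
\end{equation}
Under $\Q$, $\log\xi_s$ is normal with mean $\rho^2/2$ and variance $\rho^2$. Hence $\bar P(s,z)=-\Phi_y(s,y_t(z))$, where $\Phi(s,y)=\E W(s,y\xi_s)$. Differentiating \eqref{mild} in $y$ between two times larger than $t$, we obtain
\begin{equation}\label{evol}
\partial_s\bar P=g_\rho*\Gamma_s,\qquad\partial_sQ=-g_\rho'*\Gamma_s .
\end{equation}
The right sides and all their $z$-derivatives are locally bounded on $(t,s_1]\times\R$. So $\bar P$ and its $z$-derivatives are locally Lipschitz there, and for almost every $s$ the equations \eqref{evol} hold for all $z$. As $s\downarrow t$, convexity gives $\bar P(s,\cdot)\to P_t$ at the continuity points of $P_t$. Consequently $Q(s,\cdot)\to\mu_t$ in distributions.

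The local Lipschitz bound on $H$ gives $|\Gamma_s|\le C(dz+\mu_s)$ on bounded sets. With \eqref{expgrowth} we get, for bounded $z$,
\begin{equation}\label{crude}
\rho Q+\rho^2|Q_z|\le C,\qquad|\partial_s\bar P|\le C(1+Q).
\end{equation}

We say that \emph{property} (B) holds if $Q$ is bounded on $(t,s_1]\times[-R,R]$ for every $R$. Since $\mu_s([z-\rho,z+\rho])\le C\rho Q(s,z)$, property (B) and \eqref{expgrowth} imply, for bounded $z,z'$,
\begin{equation}\label{consB}
|P_s(z')-\bar P(s,z)|\le C(|z'-z|+\rho),\qquad\Sigma+g_{2\rho}*\mu_s+\rho|Q_z|\le C .
\end{equation}

\begin{Lemma}\label{lem:ineq}
Let $(U_1,U_2)\in\Uc_\beta$ and $R\ge1$. There are constants $L,C$ such that the following hold for almost every $s$ and all $|z|\le2R$.
\begin{enumerate}
\item We have
\begin{equation}\label{ineq1}
\partial_sQ\ge-L|Q_z|-C\rho^{\beta-1}(1+\Sigma).
\end{equation}
If $H$ does not depend on $y$, then \eqref{ineq1} holds with $\beta=1$ even if the utilities are only in $\Uc_0$.
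\item Assume {\rm(B)}. Put $\bar u(s,z)=H_x(s,y_s(z),\bar P(s,z))/y_s(z)$ if $\beta>0$, and $\bar u=0$ if $\beta=0$. Then
\begin{equation}\label{ineq2}
-C\rho^{\beta-1}\le\partial_sQ-\bar uQ_z\le C\rho^{\beta-1}\Sigma+Ce^{-5R^2/\rho^2}.
\end{equation}
\end{enumerate}
\end{Lemma}

\begin{proof}
\emph{Reduction to smooth data.} Fix $s$ and $z$. Let $\chi$ be smooth and even, with $\mathbf 1_{[-4R,4R]}\le\chi\le\mathbf 1_{[-5R,5R]}$. In $\partial_sQ=-g_\rho'*\Gamma_s$ and $Q_z=g_\rho'*\mu_s$, split $g_\rho'=\chi g_\rho'+(1-\chi)g_\rho'$. By integration by parts and \eqref{expgrowth}, the second piece contributes $O(e^{-5R^2/\rho^2})$.

The first piece involves $H(s,\cdot,\cdot)$ only on a fixed compact rectangle in $(0,\infty)^2$. Mollify $H(s,\cdot,\cdot)$ near this rectangle, and mollify $P_s$. This preserves monotonicity, convexity, concavity and the local Lipschitz and H\"older bounds. It also preserves \eqref{consB} if the radius of mollification is less than $\rho$. As the radius tends to zero, the contributions of the first piece converge, and so do $Q$ and $\Sigma$. We may therefore estimate the first piece as if $H$ and $P_s$ were smooth.

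Then $\Gamma_s=-\gamma-u\mu_s$, where $\gamma=-H_y(s,y_s,P_s)$ and $u=H_x(s,y_s,P_s)/y_s$. Let $k(r)=\chi(r)|r|\rho^{-2}g_\rho(r)$. For any bounded number $u_0$,
\[
\partial_sQ-u_0Q_z=A_1+A_2+O(e^{-5R^2/\rho^2}),
\]
where
\[
A_1=\int_0^\infty k(r)[\gamma(z+r)-\gamma(z-r)]dr,\qquad
A_2=\int_\R\operatorname{sgn}(r)k(r)[u(z+r)-u_0]\mu_s(z+r)dr .
\]
For $r>0$ put $y_\pm=y_s(z\pm r)$, $x_\pm=P_s(z\pm r)$ and $\Delta(r)=x_--x_+=\mu_s([z-r,z+r])$. We shall use
\begin{equation}\label{kernel}
\begin{gathered}
\int_0^\infty k(r)r^\beta dr\le C\rho^{\beta-1},\qquad
\int_0^\infty k(r)r^{\beta-1}\Delta(r)dr\le C\rho^{\beta-1}Q,\\
\int_\R k(r)(|r|+\rho)^\beta\mu_s(z+r)dr\le C\rho^{\beta-1}\Sigma .
\end{gathered}
\end{equation}
The first and third bounds follow by scaling. The second follows from Fubini's theorem and the inequality $\int_a^\infty n^\beta g_1(n)dn\le Cg_1(a)$, valid for $a\ge0$ and $\beta\le1$.

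\emph{The term $A_1$.} The H\"older bound on $H_y$, which for $\beta=0$ is just boundedness, gives
\[
\gamma(z+r)-\gamma(z-r)\ge-C(r+\Delta(r))^\beta\ge-Cr^\beta-Cr^{\beta-1}\Delta(r).
\]
For an upper bound we use convexity in $y$ and compare each derivative with the slope over $[y_-,y_+]$:
\begin{align*}
\gamma(z+r)-\gamma(z-r)&=H_y(s,y_-,x_-)-H_y(s,y_+,x_+)\\
&\le\frac1{y_+-y_-}\int_{x_+}^{x_-}\big[H_x(s,y_+,x)-H_x(s,y_-,x)\big]dx\le Cr^{\beta-1}\Delta(r).
\end{align*}
By \eqref{kernel}, $-C\rho^{\beta-1}(1+Q)\le A_1\le C\rho^{\beta-1}Q$. Note also that $Q\le\Sigma$.

\emph{Proof of 1.} Take $u_0=u(z)$, so that $|u_0|\le L$. Since $P_s$ is nonincreasing and $H$ is concave in $x$,
\[
\operatorname{sgn}(r)\big[H_x(s,y_s(z),P_s(z+r))-H_x(s,y_s(z),P_s(z))\big]\ge0 .
\]
Replacing $y_s(z)$ by $y_s(z+r)$ changes $H_x/y$ by $O(|r|^\beta)$. Hence $\operatorname{sgn}(r)[u(z+r)-u_0]\ge-C|r|^\beta$, and $A_2\ge-C\rho^{\beta-1}\Sigma$. This proves \eqref{ineq1}. If $H$ does not depend on $y$, then $A_1=0$ and the change in $H_x/y$ is $O(|r|)$.

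\emph{Proof of 2.} Take $u_0=\bar u(s,z)$. By \eqref{consB}, $|u(z+r)-u_0|\le C(|r|+\rho)^\beta$. So $|A_2|\le C\rho^{\beta-1}\Sigma$, and \eqref{ineq2} follows because $Q\le\Sigma\le C$.
\end{proof}

\begin{Lemma}\label{lem:B}
Suppose that \eqref{ineq1} holds for every $R$, with an exponent $\beta$ such that $I_\beta(t,T)<\infty$. Then {\rm(B)} holds.
\end{Lemma}

\begin{proof}
Choose $s_0\in(t,s_1]$ with $L(s_0-t)\le R$. For $s\le s_0$ put
\[
R_s=R+L(s-t),\qquad d(s,z)=R_s^2-z^2,\qquad M(s)=\max_{|z|\le2R}d(s,z)Q(s,z).
\]
The function $M$ is positive and locally Lipschitz on $(t,s_0]$. At a maximum point we have $|z|<R_s$, $dQ_z=2zQ$ and $dQ_{zz}\le4zQ_z+2Q$. By \eqref{Sigma} and \eqref{crude}, $d\,\Sigma\le2M+C$ at this point. For almost every $s$, $M'(s)$ equals $\partial_s(dQ)$ at a maximum point. Hence
\[
M'\ge2LR_sQ-2L|z|Q-C\rho^{\beta-1}(1+M)\ge-C\rho^{\beta-1}(1+M).
\]
Thus $1+M(s)\le(1+M(s_0))e^{CI_\beta(t,s_0)}$, and $Q$ is bounded on $(t,s_0]\times[-R/2,R/2]$. On $[s_0,s_1]$ we use \eqref{crude}.
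\end{proof}

\subsection{The second derivative of $W$}

\begin{Theorem}\label{th:W}
Let $(U_1,U_2)\in\Uc_\beta$.
\begin{enumerate}
\item If $I_\beta(t,T)<\infty$ and $V(t,\cdot)\not\equiv0$, then $W(t,\cdot)\in C^2(0,\infty)$ and $W_y(t,\cdot)<0<W_{yy}(t,\cdot)$.
\item If \eqref{unif} holds and $V(t,\cdot)\not\equiv0$ for all $t<T$, then $W_{yy}$ is continuous on $D_T$.
\end{enumerate}
\end{Theorem}

\begin{proof}
\emph{Existence and continuity.} By Lemmas \ref{lem:ineq} and \ref{lem:B}, (B) holds. Fix $R\ge1$. Since $\bar P_z=-Q$ is bounded, $\bar u$ is bounded and satisfies
\begin{equation}\label{uH}
|\bar u(s,z)-\bar u(s,z')|\le C|z-z'|^\beta\le C\rho^{\beta-1}(\rho+|z-z'|),\qquad|z|,|z'|\le2R .
\end{equation}
Take $s_0>t$ close to $t$. By Carath\'eodory's theorem, every point of $(t,s_0]\times[-R,R]$ is the starting point of a solution of $\dot\zeta=-\bar u(s,\zeta)$ that stays in $[-2R,2R]$ up to time $s_0$. We call such a solution a characteristic. By \eqref{ineq2} and \eqref{consB},
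\begin{equation}\label{along}
\Big|\frac d{ds}Q(s,\zeta(s))\Big|\le C\rho^{\beta-1}.
\end{equation}
Let $\zeta',\zeta''$ be characteristics starting from $(s',z')$ and $(s'',z'')$, and let $s',s''\le s\le s_0$. Gronwall's lemma, \eqref{uH} and the monotonicity of $\rho(t,\cdot)$ give
\[
|\zeta'(s)-\zeta''(s)|\le C\big(|z'-z''|+|s'-s''|+\rho(t,s)I_\beta(t,s)\big).
\]
Combining this with \eqref{along} and $|Q_z|\le C/\rho$, we obtain
\begin{equation}\label{modulus}
|Q(s',z')-Q(s'',z'')|\le CI_\beta(t,s)+C\,\frac{|z'-z''|+|s'-s''|}{\rho(t,s)} .
\end{equation}
Since $I_\beta(t,s)\to0$ as $s\downarrow t$, the functions $Q(s',\cdot)$ converge uniformly on $[-R,R]$ as $s'\downarrow t$. Their limit $Q(t,\cdot)$ is a continuous density of $\mu_t$. Therefore $W(t,\cdot)\in C^2$, and $Q(t,z)=yW_{yy}(t,y)$ at $y=y_t(z)$.

\emph{Positivity.} We know that $P_t>0$, which means $W_y(t,\cdot)<0$, and that $P_t(+\infty)=0$. So for every large $R$ we have $\mu_t((-R,R))>0$. After decreasing $s_0$, the masses $\mu_s([-R,R])$, $s\le s_0$, are bounded away from zero. It follows that
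\[
Q(s,z)\ge C^{-1}g_\rho(3R)\ge C^{-1}e^{-5R^2/\rho^2},\qquad|z|\le2R .
\]
Thus the last term of \eqref{ineq2} is at most $CQ$.

Let $m$ bound $Q$ and $g_{2\rho}*\mu_s$ for $|z|\le2R$. We have $(1+n^2)g_1(n)\le Ce^{-n^2/4}g_2(n)$. Splitting the integral in \eqref{Sigma} at $|\zeta-z|=\lambda\rho$ therefore gives $\Sigma\le(1+\lambda^2)Q+Cme^{-\lambda^2/4}$. With $\lambda^2=4\log(m/Q)$ we get
\[
\Sigma\le CQ\ell,\qquad\ell:=1+\log(m/Q)\ge1 .
\]
Along a characteristic, \eqref{ineq2} now gives $\frac d{ds}Q\le C\rho^{\beta-1}Q\ell$, that is, $\frac d{ds}\ell\ge-C\rho^{\beta-1}\ell$. Hence
\[
\ell(s,z)\le e^{CI_\beta(t,s_0)}\max_{|\zeta|\le2R}\ell(s_0,\zeta),\qquad t<s\le s_0,\ |z|\le R .
\]
So $Q(t,\cdot)>0$ on $[-R,R]$, which completes the proof of 1.

\emph{Joint continuity.} Under the hypotheses of 2, $W>0$ on $D_T$. Let $t$ range over $[0,T']$, with $T'<T$. In Lemmas \ref{lem:ineq} and \ref{lem:B} and in the first part of this proof we may take a fixed $s_1\in(T',T)$ and $s_0=t+\eta$, with $\eta>0$ small and independent of $t$. Both $1/\rho(t,t+\eta)$ and $I_\beta(t,t+\eta)$ are bounded in $t$. So the bound on $Q$ and the constant in \eqref{modulus} do not depend on $t$. By \eqref{modulus} and \eqref{unif}, the functions $Q(t,\cdot)$, $t\le T'$, are locally bounded and equicontinuous. They depend continuously on $t$ as distributions, because $W$ is continuous. By the Arzel\`a-Ascoli theorem they depend continuously on $t$ for locally uniform convergence.
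\end{proof}

\subsection{An expansion on the diffusive scale}

\begin{Lemma}\label{lem:blow}
Assume {\rm(B)}. Suppose that $P_t$ is differentiable at $z_0$, and that $\bar P(s,\cdot)-P_t=o(\rho)$ uniformly near $z_0$ as $s\downarrow t$. Then
\[
\hat P_s(n):=\frac{P_s(z_0+\rho n)-P_t(z_0)}{\rho}\ \longrightarrow\ nP_t'(z_0)
\]
locally uniformly in $n$, and $|\hat P_s(n)|\le Ce^{C|n|}$ for $s$ near $t$.
\end{Lemma}

\begin{proof}
By \eqref{consB}, $|\hat P_s(n)|\le C(1+|n|)$ for $|n|\le1/\rho$. For $|n|>1/\rho$ the exponential bound follows from \eqref{expgrowth}. The functions $\hat P_s$ are monotone. By Helly's theorem, every sequence $s\downarrow t$ has a subsequence along which they converge pointwise to a function $\hat P$ of linear growth. By dominated convergence,
\[
(g_1*\hat P)(n)=\lim\frac{\bar P(s,z_0+\rho n)-P_t(z_0)}{\rho}=nP_t'(z_0).
\]
Convolution with $g_1$ fixes linear functions. It is injective on tempered distributions, since the Fourier transform of $g_1$ has no zeros. So $\hat P(n)=nP_t'(z_0)$, and monotonicity makes the convergence locally uniform.
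\end{proof}

\section{Back to the primal problem: regularity and optimal controls}\label{sec:back}

\subsection{The regularity criterion}

\begin{Theorem}\label{th:main}
Let Assumption \ref{ass:m} hold, and fix $t\in[0,T)$ and $\beta\in[0,1]$. The following are equivalent.
\begin{enumerate}
\item[(a)] $I_\beta(t,T)<\infty$.
\item[(b)] For every $(U_1,U_2)\in\Uc_\beta$, the function $V(t,\cdot)$ is $C^2$ on $(0,\bar x(t))$, with $V_x>0>V_{xx}$.
\item[(c)] For every $(U_1,U_2)\in\Uc_\beta$ with $U_1$ independent of time, $V(t,\cdot)$ is $C^2$ on $(0,\bar x(t))$.
\end{enumerate}
\end{Theorem}

\begin{proof}
(a)$\Rightarrow$(b). If $V(t,\cdot)\equiv0$ the interval is empty. Otherwise, by Theorem \ref{th:W}, $\Xc(t,\cdot)$ is a decreasing $C^1$ diffeomorphism of $(0,\infty)$ onto $(0,\Xc(t,0^+))=(0,\bar x(t))$. Its inverse is $V_x(t,\cdot)$, and
\begin{equation}\label{leg}
V_{xx}(t,x)=-1/W_{yy}(t,V_x(t,x)).
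\end{equation}

(b)$\Rightarrow$(c) is obvious.

(c)$\Rightarrow$(a). Suppose that $I_\beta(t,T)=\infty$. Let $\phi$ be a bounded convex function on $(0,\infty)$ that vanishes on $[2,\infty)$. Take
\[
U_1(s,c,x)=\inf_{y>0}\{\phi(y)+cy\},\qquad U_2(x)=2\sqrt x .
\]
Assumption \ref{ass:U} holds, $H=\phi(y)$ and $\bar x(t)=\infty$. Moreover
\begin{equation}\label{explicit}
W(t,y)=\int_t^T\E\,\phi(y\xi_s)\,ds+e^{\rho(t,T)^2}/y .
\end{equation}
Here ``$\le$'' follows from \eqref{up} with $s=T$. Equality is attained by replicating the consumption $c_s=-\phi'_+(y\xi_s)$ and the terminal wealth $(y\xi_T)^{-2}$.

\emph{Case 1: $\rho(t,s)=0$ for some $s>t$.} Let $s_0$ be the largest such $s$, and take $\phi(y)=((1-y)^+)^2$. The utilities belong to $\Uc_1\subset\Uc_\beta$. By \eqref{explicit} and dominated convergence, $W(t,\cdot)$ is the sum of $(s_0-t)\phi$ and a $C^2$ function with positive second derivative. So $W_{yy}(t,\cdot)$ jumps at $y=1$ between two positive values, and $V_{xx}(t,\cdot)$ has a jump.

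\emph{Case 2: $\rho(t,s)>0$ for all $s>t$.} Then $\beta<1$. For $n\ge1$ let $y_n=1+2^{-n}$. If $\beta=0$ let $\nu_n=\delta_{y_n}$. If $\beta>0$ let $\nu_n$ have density $|\kappa-y_n|^{\beta-1}$ on $\{|\kappa-y_n|\le2^{-n-1}\}$. Put
\[
\nu=\sum_n4^{-n}\nu_n,\qquad\phi(y)=\int(\kappa-y)^+\nu(d\kappa).
\]
For $\beta>0$ the function $\phi'$ is $\beta$-H\"older, so in all cases the utilities belong to $\Uc_\beta$. By \eqref{explicit} and Tonelli's theorem, the second distributional derivative of $W(t,\cdot)$ is the function
\[
w(y)=\frac{2e^{\rho(t,T)^2}}{y^3}+\int_t^T\!\!\int\frac\kappa{y^2}\,g_\rho\Big(\log\frac\kappa y+\frac{\rho^2}2\Big)\nu(d\kappa)\,ds,\qquad\rho=\rho(t,s).
\]
It is positive, and lower semicontinuous by Fatou's lemma. At $y=y_n$ the inner integral is at least $C_n^{-1}\rho^{\beta-1}$, as one sees by restricting it to $|\kappa-y_n|\le\rho$. Hence $w(y)\to\infty$ as $y\to y_n$. On the other hand, $g_\rho(a)\le1/a$ for $a>0$. So for $y\in[\frac12,1]$ the integrand is at most $C2^n$ on the support of $\nu_n$, and $w$ is bounded on $[\frac12,1]$.

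Suppose that $V(t,\cdot)$ were $C^2$. Since $V_x(t,\cdot)$ is the inverse of $\Xc(t,\cdot)$, the derivative $V_{xx}(t,\cdot)$ would vanish at each point $\Xc(t,y_n)$ and be negative at their limit $\Xc(t,1)$. This is a contradiction.
\end{proof}

These examples use utility from consumption. For $\beta=0$ the same threshold is detected by a time-dependent utility of wealth alone.

\begin{Proposition}\label{prop:wealth}
Suppose that $\rho(t,s)>0$ for all $s>t$. Let $e_0:[0,T]\to[0,1]$ be Borel, with $\int_t^Te_0(s)\rho(t,s)^{-1}ds=\infty$. Then there is a Borel function $e$, $0\le e\le e_0$, such that for
\[
U_1(s,c,x)=e(s)\min(x,1),\qquad U_2(x)=2\sqrt x,
\]
the function $V(t,\cdot)$ is not $C^2$ in any neighborhood of $x=1$.
\end{Proposition}

\begin{proof}
For $j\ge0$ let $E_j=\{s>t:2^{-j-1}<\rho(t,s)\le2^{-j}\}$ and $a_j=2^j\int_{E_j}e_0$. Then $\sum a_j=\infty$. Put $a_j'=(a_j\wedge1)/(1+\sum_{i\le j}a_i\wedge1)$. Then $a_j'\le a_j$ and $a_j'\to0$, and $\sum a_j'=\infty$ by the Abel-Dini theorem. Let $e=e_0a_j'/a_j$ on each $E_j$ with $a_j>0$, and $e=0$ elsewhere. Then
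\begin{equation}\label{weight}
\int_t^se(r)dr=o(\rho(t,s))\ \text{ as }s\downarrow t,\qquad\int_t^T\frac{e(s)}{\rho(t,s)}ds=\infty .
\end{equation}

Here $H=e(s)\min(x,1)$ does not depend on $y$. By Lemmas \ref{lem:ineq} and \ref{lem:B} with $\beta=1$, property (B) holds, and so $P_t$ is locally Lipschitz. Since $h(s,\cdot)$ carries the factor $e(s)$, the second bound in \eqref{crude} improves to $|\partial_s\bar P|\le Ce(s)$. By \eqref{weight}, $\bar P(s,\cdot)-P_t=o(\rho)$ locally uniformly.

Suppose that $V(t,\cdot)$ is $C^2$ near $1$. As $\bar x(t)=\infty$, there is $z_0$ with $P_t(z_0)=1$. Near $z_0$ we have $V_x(t,P_t(z))=y_t(z)$. Since $P_t$ is Lipschitz, $V_{xx}(t,1)\neq0$. Hence $P_t'(z_0)$ exists and is negative, and Lemma \ref{lem:blow} applies.

We have $h(s,y_s(z_0+\rho n))=e(s)(1-\rho\hat P_s(n)^-)$, where the superscript denotes the negative part. Integrating by parts in \eqref{evol}, we get
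\[
\partial_sQ(s,z_0)=\frac{e(s)}\rho\int_\R(n^2-1+\rho n)\,g_1(n)\,\frac{\hat P_s(n)^-}{y_s(z_0+\rho n)}\,dn .
\]
As $s\downarrow t$, the integral tends to
\[
\frac{|P_t'(z_0)|}{y_t(z_0)}\int_0^\infty(n^3-n)g_1(n)dn=\frac{|P_t'(z_0)|}{\sqrt{2\pi}\,y_t(z_0)}>0 .
\]
By \eqref{weight}, $Q(s,z_0)\to-\infty$ as $s\downarrow t$. This contradicts $Q>0$.
\end{proof}

\subsection{$V$ as the unique smooth solution of the HJB equation}

Let $\Cc$ be the set of $v\in C([0,T]\times\R_+)$ such that $v_x$ and $v_{xx}$ exist and are continuous on $D_T$, with $v_x>0>v_{xx}$, and such that
\[
v(\cdot,0)=0,\qquad v(T,\cdot)=U_2,\qquad0\le v\le C_v(1+x^p).
\]
Write
\[
\Gc[v]:=-\frac{v_x^2}{2v_{xx}}=\sup_{a\in\R}\Big\{av_x+\frac{a^2}2v_{xx}\Big\}.
\]
We say that $v\in\Cc$ solves the HJB equation if, for every $x>0$, the function $v(\cdot,x)$ is locally absolutely continuous on $[0,T)$ and
\begin{equation}\label{HJB}
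-v_t=H(t,v_x,x)+\theta(t)^2\Gc[v]\qquad\text{for almost every }t .
\end{equation}

\begin{Theorem}\label{th:HJB}
Let $(U_1,U_2)\in\Uc_\beta$. Assume \eqref{unif} and $\bar x(t)=\infty$ for all $t<T$. Then $V$ is the unique solution of \eqref{HJB} in $\Cc$, and $V_x(t,0^+)=\infty$, $V_x(t,\infty)=0$ for $t<T$. If moreover $\theta$ is continuous on $[0,T)$ and $H$ is continuous on $[0,T)\times(0,\infty)^2$, then $V\in C^{1,2}(D_T)$ and \eqref{HJB} holds everywhere.
\end{Theorem}

\begin{proof}
\emph{$V$ is a solution.} Lemma \ref{lem:dpp}, Proposition \ref{prop:dual}(1), Theorem \ref{th:W} and \eqref{leg} give $V\in\Cc$ and the two limits. Write
\[
W(t,y)-W(s,y)=\Rc(t,s,y)+\E[W(s,y\xi_{t,s})-W(s,y)].
\]
By Taylor's formula and \eqref{Wgrowth}, the last term is $O(\rho(t,s)^2)$ locally uniformly in $D_T$. As $s\downarrow t$ it equals $\frac12\rho(t,s)^2(y^2W_{yy}(t,y)+o(1))$. By Proposition \ref{prop:dual}, $W(\cdot,y)$ is locally absolutely continuous, and almost everywhere
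\[
-W_t=\tfrac12\theta^2y^2W_{yy}+H(t,y,-W_y).
\]
After division by $1+\theta^2$, the right side is continuous in $y$, locally uniformly in $t$. Fix $x$ and put $Y(t)=V_x(t,x)$, a continuous function. Since $V(t,x)=\min_y\{W(t,y)+xy\}$, with minimizer $Y(t)$,
\[
W(t,Y(t))-W(s,Y(t))\le V(t,x)-V(s,x)\le W(t,Y(s))-W(s,Y(s)).
\]
Summing over partitions with vanishing mesh and using \eqref{leg}, we obtain \eqref{HJB} in integrated form. If $\theta$ and $H$ are continuous, so is the integrand.

\emph{Uniqueness.} Let $v,\tilde v\in\Cc$ be solutions. Fix $p'\in(p,1)$ and put
\[
\varphi(t,x)=x^{p'}\exp\Big(\frac{p'\rho(t,T)^2}{2(1-p')}\Big)+\int_t^T(1+\theta^2)dr,
\]
so that $-\varphi_t=\theta^2\Gc[\varphi]+1+\theta^2$. Let $\eps>0$ and suppose that $\psi=v-\tilde v-\eps\varphi$ is positive somewhere. By the boundary and growth conditions, it attains its maximum at some $(t_0,x_0)\in D_T$. At this point $v_x=\tilde v_x+\eps\varphi_x\ge\tilde v_x$ and $v_{xx}\le\tilde v_{xx}+\eps\varphi_{xx}$, so $\Gc[v]\le\Gc[\tilde v]+\eps\Gc[\varphi]$. The function $H$ is nonincreasing and locally Lipschitz in $y$, uniformly in time, and the space derivatives are continuous. Therefore
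\[
\psi(t_0,x_0)-\psi(s,x_0)\le(o(1)-\eps)\int_{t_0}^s(1+\theta^2)dr\qquad\text{as }s\downarrow t_0 .
\]
This contradicts maximality. Hence $v\le\tilde v$, and equality follows by symmetry.
\end{proof}

\subsection{Verification and optimal feedback controls}

\begin{Theorem}\label{th:ver}
Let $(U_1,U_2)\in\Uc_\beta$. Assume \eqref{unif} and $\bar x=\infty$ on $[0,T)$, and let $(t,x)\in D_T$. A control in $\Ac(t,x)$ is optimal if and only if, $ds\otimes\P$-almost everywhere on $\{X_s>0\}$,
\begin{equation}\label{feedback}
\pi_s=-\theta(s)\frac{V_x(s,X_s)}{V_{xx}(s,X_s)},\qquad
c_s\in\operatorname*{arg\,max}_{c\ge0}\{U_1(s,c,X_s)-cV_x(s,X_s)\}.
\end{equation}
Up to null sets, exactly one admissible control satisfies the closed loop relations \eqref{feedback}.
\end{Theorem}

\begin{proof}
Take an admissible control and let $\tau=\inf\{s:X_s=0\}\wedge T$. As $X$ is a nonnegative $\Q$-supermartingale, $X$, $c$ and $\pi$ vanish after $\tau$. It\^o's formula applies to $V(s,X_s)$ before $\tau$. Indeed $V_x$ and $V_{xx}$ are continuous, and by \eqref{HJB} the function $V_t/(1+\theta^2)$ is locally bounded and continuous in $x$, locally uniformly in time. The drift of $V(s,X_s)+\int_t^sU_1dr$ is $-\mathcal D_s$, where
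\[
\mathcal D_s=\big[H(s,V_x,X_s)-U_1(s,c_s,X_s)+c_sV_x\big]+\tfrac12|V_{xx}|\Big(\pi_s+\theta\frac{V_x}{V_{xx}}\Big)^2\ge0 .
\]
Take localizing times $\tau_n\uparrow\tau$. By \eqref{budget} with $p'>p$, the variables $V(\tau_n,X_{\tau_n})$ are uniformly integrable. The continuity of $V$ and monotone convergence then give
\[
V(t,x)=J(t,x;c,\pi)+\E\int_t^\tau\mathcal D_sds .
\]
This proves the equivalence, and Proposition \ref{prop:ex} provides a solution of \eqref{feedback}.

Let $X^1,X^2$ be optimal wealth processes and let $s<T$. Both controls attain the supremum in \eqref{dpp}, and $V(s,\cdot)$ is strictly concave. So their average would do strictly better unless $X^1_s=X^2_s$ almost surely. By continuity $X^1=X^2$, and the semimartingale decomposition identifies $\pi$ and $c$.
\end{proof}

\begin{Corollary}\label{cor}
Suppose that $\theta$ is continuous on $[0,T)$ and that one of the following holds.
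\begin{enumerate}
\item $\theta$ has no zeros, $(U_1,U_2)\in\Uc_0$ with $U_1$ continuous, and $\bar x=\infty$ on $[0,T)$.
\item $\theta$ is not identically zero on any interval, and the utilities are those of \cite{FGG}, as in Remark \ref{rem}(ii).
\end{enumerate}
Then $V\in C^{1,2}(D_T)$, $V$ is the unique solution of \eqref{HJB} in $\Cc$, and the unique optimal control is given by \eqref{feedback}.
\end{Corollary}

\begin{proof}
In the first case $H$ is continuous and $I_0(t,t+\eta)\le C\sqrt\eta$ locally uniformly in $t$. In the second case $I_1(t,t+\eta)=\eta$, and Remark \ref{rem} supplies the other hypotheses.
\end{proof}

The portfolio formula survives with no further hypothesis on the data.

\begin{Theorem}\label{th:merton}
Let Assumptions \ref{ass:m} and \ref{ass:U} hold, and let $(c,\pi)$ be optimal for $(t_0,x_0)$. For almost every $t\in(t_0,T)$ with $\theta(t)\neq0$, the function $V(t,\cdot)$ is $C^2$ on $(0,\bar x(t))$, with $V_{xx}<0$, and
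\[
\pi_t=-\theta(t)\frac{V_x(t,X_t)}{V_{xx}(t,X_t)}\qquad\text{almost surely on }\{0<X_t<\bar x(t)\}.
\]
\end{Theorem}

\begin{proof}
Write $\delta=\sqrt{s-t}$, and let $o_\P$ refer to convergence in probability as $s\downarrow t$. By the theorems of Lebesgue and Fubini, almost every $t$ belongs to $\Tc$ and satisfies, almost surely,
\[
\int_t^s\big(|\theta(r)-\theta(t)|^2+|\pi_r-\pi_t|^2\big)dr=o(\delta^2),\qquad\int_t^s|\pi_r\theta(r)-c_r|dr=O(\delta^2).
\]
Fix such a $t$ with $\theta(t)\ne0$. Then
\begin{equation}\label{inc}
X_s-X_t=\pi_t(B_s-B_t)+o_\P(\delta).
\end{equation}
Also $\rho(t,s)\sim|\theta(t)|\delta$. So $I_0(t,T)<\infty$, and Theorem \ref{th:main} gives the regularity of $V(t,\cdot)$.

Condition on $\Fc_t$, with $X_t=x\in(0,\bar x(t))$, and put $y=V_x(t,x)$. By Lemma \ref{lem:dpp} the continuation is optimal for $(t,x)$. Property (B) holds, and \eqref{crude} gives $\bar P(s,\cdot)-P_t=O(\delta^2)=o(\rho)$ locally uniformly. In the original variables, Lemma \ref{lem:blow} says that
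\begin{equation}\label{Xexp}
\Xc(s,y+\delta n)=x-\delta nW_{yy}(t,y)+o(\delta),\qquad\text{locally uniformly in }n .
\end{equation}
For any $y'>0$, the inequality $V(s,X_s)\le W(s,y')+y'X_s$ and the convexity of $W(s,\cdot)$ give
\[
\Lambda_s\ge(y'-y\xi_s)\big(\Xc(s,y')-X_s\big).
\]
By Proposition \ref{prop:dual}(2), $\Lambda_s=o_\P(\delta^2)$. Take $y'=y\xi_s(1\pm\eps\delta)$, use \eqref{Xexp}, and let $\eps\downarrow0$. We find
\[
X_s-x=-yW_{yy}(t,y)(\xi_s-1)+o_\P(\delta)=\theta(t)\,yW_{yy}(t,y)(B_s-B_t)+o_\P(\delta).
\]
Since $yW_{yy}(t,y)=-V_x(t,x)/V_{xx}(t,x)$, comparison with \eqref{inc} proves the formula.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{A risk premium that passes through zero}

Suppose that $|\theta(s)|$ is comparable to $(s-t)^\alpha$ as $s\downarrow t$, with $\alpha\ge0$. Then $\rho(t,s)$ is comparable to $(s-t)^{\alpha+1/2}$. By Theorem \ref{th:main}, $V(t,\cdot)$ is $C^2$ below satiation for all utilities in $\Uc_\beta$ if and only if
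\[
(1-\beta)\big(\alpha+\tfrac12\big)<1 .
\]
For general concave utilities this means $\alpha<1/2$. For a premium that changes sign with nonzero slope, it means $\beta>1/3$.

\subsection{Random horizon with an integrable density}

Let $\theta$ be a nonzero constant. Let the agent leave the market at $\tau\wedge T$, where $\tau$ is independent of $B$ and has distribution function $F(s)=\int_0^sf$ on $[0,T]$, with $F(T)<1$. As in \cite{BEJM} and \cite[Section 6.1]{FGG}, averaging over $\tau$ leads to
\[
V(t,x)=\sup_{\Ac(t,x)}\E\Big[\int_t^T\big((1-F(s))G_1(s,c_s)+f(s)G_2(s,X_s)\big)ds+(1-F(T))G_2(T,X_T)\Big].
\]
We assume that $G_1$ and $G_2$ are Borel. In their second variable $x$ we assume them continuous, concave, nondecreasing, zero at zero, and bounded by $K(1+x^p)$. The density $f$ is only integrable.

\begin{Corollary}
Fix $t<T$. The function $V(t,\cdot)$ is $C^2$ on $(0,\bar x(t))$ for all such $G_1,G_2$ if and only if
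\[
\int_t^T\frac{f(s)}{\sqrt{s-t}}\,ds<\infty .
\]
\end{Corollary}

\begin{proof}
Use $\tilde s=s+F(s)$ as the new time, and put $a=1/(1+f)$. The process $\tilde B_{\tilde s}=\int_0^sa^{-1/2}dB$ is a Brownian motion that generates the time-changed filtration. Set $\tilde\theta=\theta\sqrt a$, $\tilde\pi=\pi\sqrt a$ and $\tilde c=ac$. We obtain the problem of Section \ref{sec:model} with
\[
U_1(\tilde s,\tilde c,x)=a(1-F)G_1(s,\tilde c/a)+(1-a)G_2(s,x),\qquad U_2=(1-F(T))G_2(T,\cdot).
\]
Assumption \ref{ass:U} holds because $0<a\le1$. The quantity $\rho$ is unchanged, so $I_0$ becomes
\[
|\theta|^{-1}\int_t^T(1+f(s))(s-t)^{-1/2}ds .
\]
Sufficiency now follows from Theorem \ref{th:main}. For necessity, apply Proposition \ref{prop:wealth} with $e_0=1-a$. Its utilities arise from $G_1=0$, $G_2(T,x)=2\sqrt x/(1-F(T))$ and $G_2(s,x)=(e/e_0)(\tilde s)\min(x,1)$ for $s<T$, where $0/0=0$.
\end{proof}

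For example, if $\tau$ has a Weibull law with shape parameter $k$, the condition holds at every $t>0$. At $t=0$ it holds exactly when $k>1/2$.

\end{document}
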